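# Tables that explain away on both outcomes have polynomial-size approximations under independent causes

Claude

*Autonomous unpublished manuscript*

## Abstract

Qualitative influences and synergies are meant to ease the assessment of conditional probability tables. We ask how much of a table they leave undetermined, for a binary effect with $n$ binary causes.

Our main result concerns tables in which every two causes explain each other away, both when the effect is present and when it is absent, and also when the other causes are unobserved. For independent causes with arbitrary priors, the interactions of order at least $d$ in such a table have total variance at most $2d^{-1/4}$, whatever the value of $n$. The table can therefore be described to mean squared error $\varepsilon$ by $n^{O(\varepsilon^{-4})}$ bits. For fixed $\varepsilon$ and known priors, it can be learned from cases in polynomial time. The exponent of $n$ must grow as a power of $1/\varepsilon$. If the same signs are required only with all other causes observed, $2^{\Omega(\sqrt n)}$ bits can be necessary.

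We also treat monotone tables that increase at most $K$ times along any chain of configurations and whose additive synergies have unambiguous but arbitrarily mixed signs. For fixed $K$ they have exact polynomial-size representations and $O(n^{\lfloor K^2/4\rfloor})$ distinct entries. This exponent is sharp.

*Keywords:* Qualitative probabilistic networks; Independence of causal influence; Explaining away; Noise stability; Knowledge acquisition

## 1. Introduction

A binary variable with $n$ binary parents in a Bayesian network requires $2^n$ probabilities. There are two familiar ways to reduce this burden. One is to adopt a model of *independence of causal influence* (ICI), such as the noisy OR, which has $n$ parameters. The other is to ask an expert for the signs of influences and synergies, as in *qualitative probabilistic networks* (QPNs) [23], and to use these as constraints on the numbers [1].

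Lucas [17] and van Gerven, Lucas and van der Weide [12] connected the two approaches. They derived qualitative signs from the interaction function of an ICI model, so that a designer can select a model whose signs match those of the expert. Part of the motivation given in [12] is a remark of Wellman [23]: a model with few parameters must treat interactions systematically, and can be expected to have unambiguous synergies.

The designer, however, needs the converse. Matching signs is of little use if exponentially many numbers are still required to distinguish the tables that have those signs. Do unambiguous synergies force a table to have few parameters?

For influences alone the answer is negative. Monotone functions require $2^{\Omega(\sqrt n)}$ bits at a fixed accuracy (see [3,5,21] and Section 4.1). Positive answers are known when all additive synergies have the same sign. The table is then submodular or supermodular, and such functions are noise stable [6] and, under the uniform prior, close to functions of few variables [9]. With a bounded integer range they have narrow disjunctive normal forms [20]. These results do not cover the majority gate, whose additive synergies change sign. Weighted majorities are noise stable by theorems of Benjamini, Kalai and Schramm [2] and Peres [19], but there a parametric form is assumed from the start. We know of no earlier bound of this kind that follows from the signs of *product* synergies alone, although these are the signs that govern explaining away [24].

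This paper proves two converses to Wellman's remark. Neither assumes an ICI model or any other functional form.

1. Suppose that the product synergies of a pair of causes for the two values of the effect never have opposite signs, even when other causes are unobserved. Then, for independent causes, the table is close in mean square to a polynomial whose degree depends on the accuracy only. This is the main result (Theorem 18 and Corollary 19).
2. Suppose that a monotone table has unambiguous additive synergies, of mixed signs, and increases a bounded number of times along every chain. Then it is determined exactly by polynomially many entries, and we find the sharp exponent for its number of distinct entries (Theorem 15 and Proposition 16).

Section 2 fixes notation, and Section 3 studies the effect of observing one cause at a time. Section 4 treats influences, additive synergies and product synergies in turn. Section 5 discusses what remains open. Two lower-bound constructions are given in Appendix A.

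## 2. Preliminaries

### 2.1. Conditional probability tables

Let $C_1,\ldots,C_n$ be causes and $E$ an effect, all with values in $\{0,1\}$. We write $e$ for $E=1$ and $\bar e$ for $E=0$. A configuration is identified with the set $x\subseteq[n]=\{1,\ldots,n\}$ of causes that are present. A *table* is any function $F(x)=P(e\mid x)$ with values in $[0,1]$.

We extend a table to $u\in[0,1]^n$ by

$$F(u)=\sum_x F(x)\prod_{i\in x}u_i\prod_{i\notin x}(1-u_i).$$

This is the probability of $e$ when the causes are independent and $C_i$ is present with probability $u_i$. An observed cause has $u_i\in\{0,1\}$. The extension is affine in each coordinate, and $F_i$ and $F_{ij}$ denote its partial derivatives.

A *prior* is a vector $p\in(0,1)^n$. Under a prior the causes $C=(C_1,\ldots,C_n)$ are always independent, and $\|G\|^2=\mathbb E\,G(C)^2$. The functions

$$\chi_S(C)=\prod_{i\in S}\frac{C_i-p_i}{\sqrt{p_i(1-p_i)}},\qquad S\subseteq[n],$$

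form an orthonormal basis, so $F=\sum_S\hat F(S)\chi_S$. For $S\ne\emptyset$, the number $\hat F(S)^2$ is the variance due to the interaction of the causes in $S$. We call $|S|$ the *order* of this interaction.

**Definition 1** (*Description length*). Given a class of tables and a prior, the description length $L_\varepsilon$ is the binary logarithm of the smallest number of functions $G$ such that each table $F$ in the class satisfies $\|F-G\|^2\le\varepsilon$ for one of them.

### 2.2. ICI models

In the ICI models of [12], a present cause $C_i$ activates an intermediate variable with probability $q_i$, and an absent cause never does. The effect is a Boolean function $f$ of the intermediate variables. With $f$ extended as above, the table of the model is

$$F(u)=f(q_1u_1,\ldots,q_nu_n).\tag{1}$$

**Example 2.** Suppose that a syndrome occurs when at least $k$ of $n$ disorders become active. Then $f(x)=1$ exactly when $|x|\ge k$. We call this the *threshold model*. It is the noisy OR for $k=1$ and the noisy AND for $k=n$.

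### 2.3. Qualitative probabilistic networks

For $i\neq j$, let $F^{ab}$ denote $F$ with $u_i=a$ and $u_j=b$.

**Definition 3** (*Influences and synergies*). The *influence* of $C_i$ is $F_i$. The *additive synergy* of $C_i$ and $C_j$ is $F_{ij}=F^{11}+F^{00}-F^{10}-F^{01}$. Their *product synergy* for $e$ is

$$\delta^{e}_{ij}=F^{11}F^{00}-F^{10}F^{01},$$

and $\delta^{\bar e}_{ij}$ is the same expression for $1-F$. Such a quantity is *unambiguous* if it is everywhere non-negative or everywhere non-positive.

For influences and additive synergies it does not matter whether "everywhere" refers to $\{0,1\}^n$ or to $[0,1]^n$. For product synergies it does, as Druzdzel and Henrion observed [7]. Following their terminology, we call a sign *type I* if it holds on $\{0,1\}^n$ and *type II* if it holds on $[0,1]^n$.

The sign of $\delta^e_{ij}(u)$ is the sign of the covariance of $C_i$ and $C_j$ given $e$, when the other causes have probabilities $u$. A non-positive type II sign thus expresses explaining away whether or not the other causes are observed. In combinatorics this condition, imposed on all pairs, is called the Rayleigh property [22].

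**Definition 4** (*Concordance*). A table is *concordant* if

$$\delta^e_{ij}(u)\,\delta^{\bar e}_{ij}(u)\ge0$$

for all $i\neq j$ and all $u\in[0,1]^n$.

In particular, a table is concordant if it explains away on both outcomes, that is, if all its type II product synergies are non-positive. Concordance is preserved when the two values of a cause are interchanged, so inhibiting causes are allowed.

**Example 5.** The threshold model is concordant. To see this, first take all $q_i=1$, and let $N$ count the present causes other than $C_i$ and $C_j$. Then $\delta^e_{ij}=a_0a_2-a_1^2$, where $a_r=P(N\ge k-r)$. A sum of independent binary variables has a log-concave distribution, and hence log-concave upper and lower tails. So $\delta^e_{ij}\le0$, and likewise $\delta^{\bar e}_{ij}\le0$. The substitution (1) multiplies both synergies by $q_iq_j$ and preserves their signs.

## 3. Properties of tables

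### 3.1. General properties

**Lemma 6.** *For every table,*

$$\delta^e_{ij}=FF_{ij}-F_iF_j,\qquad \delta^{\bar e}_{ij}=-(1-F)F_{ij}-F_iF_j.$$

**Proof.** Write $F=a+bu_i+cu_j+du_iu_j$, with coefficients that depend on the other coordinates. Both sides of the first identity equal $ad-bc$. For the second, replace $F$ by $1-F$. $\square$

Subtraction gives $\delta^e_{ij}-\delta^{\bar e}_{ij}=F_{ij}$, which is Lemma 8 of [12]. Hence a pair with two unambiguous product synergies either satisfies the condition of Definition 4 or has an unambiguous additive synergy. These are the two situations studied in Section 4.

Let $u^{(j)}$ be the random point obtained from $u$ by *observing* $C_j$. That is, $u_j$ is replaced by $1$ with probability $u_j$ and by $0$ otherwise. If $0<F(u)<1$, put

$$\alpha=\frac{F(u^{(j)})}{F(u)},\qquad \beta=\frac{1-F(u^{(j)})}{1-F(u)}.\tag{2}$$

These variables are non-negative, and $\mathbb E\alpha=\mathbb E\beta=1$.

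In the noisy AND, the observation multiplies every other influence by $\alpha$. In the noisy OR, it multiplies them by $\beta$. A concordant table lies between these two cases.

**Lemma 7.** *Let $F$ be concordant, let $0<F(u)<1$, and fix $j$. For each $i\ne j$ there is a $\lambda_i\in[0,1]$, not depending on the observed value, such that*

$$F_i(u^{(j)})=F_i(u)\,\bigl(\lambda_i\alpha+(1-\lambda_i)\beta\bigr).$$

**Proof.** By Lemma 6, concordance at $u$ says that

$$\Bigl(F_{ij}-\frac{F_iF_j}{F}\Bigr)\Bigl(F_{ij}+\frac{F_iF_j}{1-F}\Bigr)\le0.$$

So for some $\lambda_i\in[0,1]$,

$$F_{ij}=\lambda_i\frac{F_iF_j}{F}-(1-\lambda_i)\frac{F_iF_j}{1-F}.$$

Let $\xi$ be the change in coordinate $j$. Then $F_i(u^{(j)})=F_i+\xi F_{ij}$, while $\alpha=1+\xi F_j/F$ and $\beta=1-\xi F_j/(1-F)$. Substitution gives the result. $\square$

### 3.2. Analytical tools

We will follow one quantity while the causes are observed in random order. The use of a function of $F$ and its gradient goes back to Bobkov [4], and the gradual revealing of the input is in the spirit of Eldan and Gross [8]. The function below is chosen to fit Lemma 7.

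**Definition 8** (*Potential*). Put $w_i(u)=u_i(1-u_i)F_i(u)^2$ and $W(u)=\sum_iw_i(u)$. The *potential* of $F$ is

$$\Psi(u)=\bigl(W(u)\,F(u)\,(1-F(u))\bigr)^{1/4}.$$

Note that $W(p)=\sum_i\hat F(\{i\})^2$ is the variance due to the main effects.

**Lemma 9.** *For every table, $\Psi\le\frac12$ and $W\le\frac12\Psi$.*

**Proof.** By Bessel's inequality, $W(u)$ is at most the variance of the table under the probabilities $u$. Since the entries lie in $[0,1]$, this gives $W\le F(1-F)\le\frac14$. Hence $W^2\le\Psi^4\le\frac1{16}$, and so $W\le\Psi^2\le\frac12\Psi$. $\square$

**Lemma 10.** *For each $\lambda\in[0,1]$, the function*

$$\varphi_\lambda(\alpha,\beta)=\bigl((\lambda\alpha^2+(1-\lambda)\beta^2)\,\alpha\beta\bigr)^{1/4}$$

*is concave on $[0,\infty)^2$.*

**Proof.** The function is continuous and homogeneous of degree one. It therefore suffices to show that $g(t)=\varphi_\lambda(t,1)$ is concave for $t>0$.

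Write $t=\exp s$, and put $h(s)=\log g(t)$ and $q=\lambda t^2/(\lambda t^2+1-\lambda)$. Then $h'=(2q+1)/4$ and $h''=q(1-q)$. It follows that

$$\frac{t^2g''(t)}{g(t)}=h''+(h')^2-h'=-\frac3{16}(2q-1)^2\le0.\qquad\square$$

Fix a prior $p$ and $t\in[0,1]$. Observe each cause with probability $t$, independently of everything else. Let $X_t$ be the point whose $i$th coordinate is $C_i$ if that cause is observed, and $p_i$ otherwise. Then $F(X_t)$ is the probability of $e$ given the observations. Its expansion retains the terms $\hat F(S)\chi_S$ for which all of $S$ is observed. Therefore

$$\mathbb E\,F(X_t)^2=\sum_St^{|S|}\hat F(S)^2,\qquad \mathbb E\bigl(F(C)-F(X_t)\bigr)^2=\sum_S\bigl(1-t^{|S|}\bigr)\hat F(S)^2.\tag{3}$$

For a function $\Phi$ on $[0,1]^n$, define

$$\mathcal D\Phi(u)=\sum_j\bigl(\mathbb E\,\Phi(u^{(j)})-\Phi(u)\bigr).$$

**Lemma 11.** *For every $\Phi$,*

$$(1-t)\frac{d}{dt}\mathbb E\,\Phi(X_t)=\mathbb E\,\mathcal D\Phi(X_t).$$

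**Proof.** Give cause $j$ its own observation probability $t_j$. The expectation is affine in $t_j$. So $1-t_j$ times its derivative in $t_j$ is the change produced by setting $t_j=1$. This amounts to observing $C_j$ whenever it has not yet been observed, and the change is $\mathbb E[\Phi(X_t^{(j)})-\Phi(X_t)]$. Now sum over $j$. $\square$

## 4. Quantitative consequences of qualitative properties

### 4.1. Qualitative influences

We first record that influences leave a table essentially undetermined, even when supplemented by type I product synergies. The construction is a version of Talagrand's random monotone function [21].

**Proposition 12.** *Let $n=w^2$ with $w\ge3$, and let all $p_i=\frac12$. The class of tables with non-negative influences and with non-positive type I product synergies for both outcomes has $L_{1/256}\ge2^{w-8}$.*

**Proof.** Every monotone Boolean function belongs to the class. Indeed, $F^{00}=1$ forces $F^{10}=F^{01}=1$, and $F^{11}=0$ forces $F^{10}=F^{01}=0$.

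Arrange the causes in $w$ rows of length $w$. Choose $M=2^{w-3}$ sets $T_s$ independently, each containing one random cause from each row. A given set is contained in $C$ with probability $2^{-w}$. Two given sets are both contained in $C$ with probability $4^{-w}(1+1/w)^w\le3\cdot4^{-w}$.

Let $\mu_s$ be the probability, over $C$, that $T_s$ is the only chosen set contained in $C$. The expectation of $\sum_s\mu_s$ is at least $\frac18-\frac3{64}>\frac1{16}$. Fix the sets so that $\sum_s\mu_s\ge\frac1{16}$.

For $z\subseteq[M]$, let $F_z(x)$ be $1$ if $x$ contains some $T_s$ with $s\in z$, and $0$ otherwise. Then

$$\|F_z-F_{z'}\|^2\ge\sum_{s\in z\triangle z'}\mu_s.$$

For fixed $z'$ and uniformly random $z$, the sum has mean at least $\frac1{32}$. Since $\sum_s\mu_s^2\le2^{-w-3}$, Hoeffding's inequality shows that the sum is at most $\frac1{64}$ with probability at most $\exp(-2^{w-8})$.

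Two tables within squared error $\frac1{256}$ of the same function have squared distance at most $\frac1{64}$. Each approximating function therefore covers at most a fraction $\exp(-2^{w-8})$ of the sets $z$. $\square$

### 4.2. Additive synergies

In this subsection all influences are non-negative. Any unambiguous influences can be brought into this form by interchanging values of causes. Write $B(n,r)=\sum_{j\le r}\binom nj$.

**Definition 13** (*Height, floors and ceilings*). The *height* of a monotone table is the largest number of strict increases along a chain of configurations. A set $S$ is a *floor* if removing any one of its causes lowers $F(S)$. A set $U$ is a *ceiling* if adding any one cause raises $F(U)$.

The height is at most $K$ if the entries come from a scale with $K+1$ points, or if every non-zero influence at a configuration is at least $1/K$. Every configuration lies between a floor and a ceiling that have the same value as it does.

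For Boolean tables, the next lemma says that a minterm and a maxterm share at most one variable. This is the condition known to characterize read-once functions [13,14].

**Lemma 14.** *Let $F$ be monotone with unambiguous additive synergies. Let $S$ be a floor such that chains below $S$ have at most $a$ increases. Let $U$ be a ceiling such that chains above $U$ have at most $b$ increases. Then $|S\setminus U|\le ab$.*

**Proof.** Call a set *negative* if each of its pairs has a strictly negative additive synergy somewhere. Define *positive* sets in the same way. Since synergies are unambiguous, a positive set and a negative set share at most one element.

We claim that if $T$ is disjoint from $U$, and chains from $U$ to $U\cup T$ have at most $b$ increases, then $T$ is a union of at most $b$ negative sets. This is clear for $T=\emptyset$. Otherwise $F(U)<F(U\cup T)$, because $U$ is a ceiling. Choose a maximal $Z\subset T$ with $F(U\cup Z)<F(U\cup T)$.

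Adding any one element of $T\setminus Z$ to $U\cup Z$ raises the value to $F(U\cup T)$, and adding a second changes nothing. So $T\setminus Z$ is negative. Chains from $U$ to $U\cup Z$ have at most $b-1$ increases, and the claim follows by induction.

Thus $[n]\setminus U$ is a union of at most $b$ negative sets. The same argument, applied to $1-F([n]\setminus x)$, shows that $S$ is a union of at most $a$ positive sets. $\square$

We combine this lemma with the method of inclusion vectors [10]. The representation in part (b) below is a span program [15]. For the use of bounded intersections in rank arguments of this kind, see [11].

**Theorem 15.** *Let $F$ be a monotone table of height at most $K$ whose additive synergies are all unambiguous.*

*(a) The table has at most $(K+1)\,B(n,\lfloor K^2/4\rfloor)$ distinct entries.*

*(b) There is a list of at most $B(n,K^2)$ pairs $(x,F(x))$ from which any entry can be computed exactly, in time polynomial in $n$ for fixed $K$.*

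**Proof.** Given $r$, consider vectors indexed by the sets $R$ with $|R|\le r$. Let $v(S)_R$ be $1$ if $R\subseteq S$ and $0$ otherwise, and put

$$\ell_U(y)=\sum_{R\cap U=\emptyset}(-1)^{|R|}y_R.$$

Whenever $|S\setminus U|\le r$, the binomial theorem gives

$$\ell_U(v(S))=\begin{cases}1&\text{if }S\subseteq U,\\0&\text{otherwise.}\end{cases}\tag{4}$$

(a) For each value $t$, choose a floor $S_t$ and a ceiling $U_t\supseteq S_t$ of value $t$. Group the values by the largest number $a$ of increases in a chain below $S_t$. In the group of $a$, chains above $U_t$ have at most $K-a$ increases. By Lemma 14, Eq. (4) applies within this group with $r=a(K-a)$.

Now $\ell_{U_t}(v(S_t))=1$, while monotonicity gives $\ell_{U_{t'}}(v(S_t))=0$ for $t>t'$. The vectors $v(S_t)$ of the group are therefore linearly independent. So each of the at most $K+1$ groups has at most $B(n,a(K-a))$ members.

(b) Take $r=K^2$, so that Eq. (4) applies to every floor and ceiling. Let $V_t$ be the span of the vectors $v(S)$ of floors with $F(S)\ge t$. We claim that $F(x)\ge t$ if and only if $V_t$ contains a vector $y$ with $y_\emptyset=1$ and with $y_R=0$ for all $R\not\subseteq x$.

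If $F(x)\ge t$, take $y=v(S)$ for a floor $S\subseteq x$ of value $F(x)$. If $F(x)<t$, take a ceiling $U\supseteq x$ of value $F(x)$. Then $\ell_U$ vanishes on $V_t$, whereas any such $y$ has $\ell_U(y)=1$. This proves the claim.

Go through the floors in order of decreasing value, and list those whose vector is not in the span of the vectors already listed. The list has at most $B(n,K^2)$ members and contains a basis of every $V_t$. By the claim, $F(x)$ is the largest listed value $t$ for which the linear system for $y$ is solvable. $\square$

If all synergies are non-positive, the proof of Lemma 14 shows that floors have at most $K$ elements. This gives an exponent linear in $K$, as in [20]. With mixed signs the quadratic exponent is necessary.

**Proposition 16.** *Fix $K\ge2$. For every sufficiently large multiple $n$ of $\lfloor K/2\rfloor$, some table satisfying the hypotheses of Theorem 15 has $\Omega(n^{\lfloor K^2/4\rfloor})$ entries that can be perturbed independently without violating those hypotheses.*

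**Proof.** See Appendix A. $\square$

### 4.3. Product synergies

We now drop all assumptions on the height and on the additive synergies. The key step is that observing a cause consumes a share of the potential proportional to that cause's share of $W$.

**Lemma 17.** *For every concordant table, $\mathcal D\Psi\le-\frac14\Psi$ on $[0,1]^n$.*

**Proof.** If $F(u)\in\{0,1\}$, then $F(u^{(j)})=F(u)$ almost surely, and both sides vanish. So let $0<F(u)<1$, fix $j$, and let $\alpha$ and $\beta$ be as in Eq. (2). Quantities without an argument are evaluated at $u$.

After the observation, the term of $C_j$ in $W$ is zero. Lemma 7 and the convexity of the square give

$$W(u^{(j)})=\sum_{i\ne j}w_i\bigl(\lambda_i\alpha+(1-\lambda_i)\beta\bigr)^2\le(W-w_j)\bigl(\lambda\alpha^2+(1-\lambda)\beta^2\bigr).$$

Here $\lambda$ is the average of the $\lambda_i$ with weights $w_i$, and is arbitrary if these weights all vanish. It does not depend on the observed value.

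The observation multiplies $F(1-F)$ by $\alpha\beta$. Hence

$$\Psi(u^{(j)})\le\bigl((W-w_j)F(1-F)\bigr)^{1/4}\varphi_\lambda(\alpha,\beta).$$

If $W=0$, both sides of the asserted inequality again vanish. Otherwise, Lemma 10 and Jensen's inequality give $\mathbb E\,\varphi_\lambda(\alpha,\beta)\le\varphi_\lambda(1,1)=1$, so that

$$\mathbb E\,\Psi(u^{(j)})\le\Bigl(1-\frac{w_j}{W}\Bigr)^{1/4}\Psi\le\Bigl(1-\frac{w_j}{4W}\Bigr)\Psi.$$

Subtract $\Psi$ and sum over $j$. $\square$

**Theorem 18.** *Let $F$ be a concordant table, and let the causes be independent with any prior $p$. For every $\eta\in[0,1]$,*

$$\mathbb E\bigl(F(C)-F(X_{1-\eta})\bigr)^2\le2\Psi(p)\,\eta^{1/4}\le\eta^{1/4}.\tag{5}$$

*Consequently, for every integer $d\ge1$,*

$$\sum_{|S|\ge d}\hat F(S)^2\le2d^{-1/4}.\tag{6}$$

**Proof.** Put $g(t)=\mathbb E\,\Psi(X_t)$. Lemmas 11 and 17 give $(1-t)g'(t)\le-\frac14g(t)$. So $(1-t)^{-1/4}g(t)$ is non-increasing on $[0,1)$, and

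$$g(t)\le(1-t)^{1/4}\Psi(p).$$

Observing $C_j$ changes $F$ by a variable of mean zero and variance $w_j$. Hence $\mathcal D(F^2)=W$. By Lemmas 11 and 9,

$$\frac d{dt}\mathbb E\,F(X_t)^2=\frac{\mathbb E\,W(X_t)}{1-t}\le\frac{g(t)}{2(1-t)}\le\frac12\Psi(p)(1-t)^{-3/4}.$$

Integrate from $1-\eta$ to $1$. By Eq. (3) the result is the first inequality of (5). The second follows from $\Psi(p)\le\frac12$.

For (6), take $\eta=1/d$ and use Eq. (3) again, noting that $1-(1-1/d)^{|S|}\ge\frac12$ whenever $|S|\ge d$. $\square$

Inequality (5) has a direct meaning for inference. If each cause is missing from the evidence with probability $\eta$, the predicted probability of the effect changes by at most $\eta^{1/4}$ in mean square. The bound depends neither on the number of causes nor on how rare they are.

**Corollary 19.** *Let $0<\varepsilon\le1$, $d=\lceil256\,\varepsilon^{-4}\rceil$ and $D=B(n,d-1)\le(n+1)^d$. For independent causes with any prior, the following hold.*

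*(a) The class of concordant tables has $L_\varepsilon\le D\log_2(1+2\sqrt{2/\varepsilon})$.*

*(b) Given the prior and $\lceil2D/\varepsilon\rceil$ independent cases $(C,E)$, a concordant table can be estimated with expected squared error at most $\varepsilon$. The number of arithmetic operations is polynomial in $n$, $D$ and $1/\varepsilon$.*

**Proof.** By (6), discarding the interactions of order at least $d$ costs at most $\varepsilon/2$. The remaining coefficients lie in the unit ball of $\mathbb R^D$, which can be covered by $(1+2/\rho)^D$ balls of radius $\rho$. Taking $\rho=\sqrt{\varepsilon/2}$ and using orthogonality proves (a).

For (b), estimate each remaining coefficient by the sample mean of $E\chi_S(C)$. This variable has mean $\hat F(S)$ and second moment at most $1$. With $N$ cases, the expected squared error is at most $\varepsilon/2+D/N$. $\square$

The variance of a concordant table also cannot lie almost entirely in its interactions.

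**Corollary 20.** *If a concordant table has variance $V$ under independent causes, then its main effects have total variance at least $V^4/4$.*

**Proof.** Taking $\eta=1$ in (5) gives $V^4\le16\,W(p)F(p)(1-F(p))\le4W(p)$. $\square$

We next examine how far these statements can be improved. Proposition 12 shows that type II signs cannot be replaced by type I signs. Theorem 18 also needs both outcomes.

**Example 21.** Let $F$ be the AND of $2^w$ ORs on disjoint groups of $w$ causes. Then $\delta^e_{ij}\le0$ within a group and $\delta^e_{ij}=0$ across groups. So the table explains away, in the type II sense, when the effect is present. Under the uniform prior,

$$\mathbb E\,F(X_t)^2=\Bigl(1-2^{1-w}+\bigl(\tfrac{1+t}4\bigr)^w\Bigr)^{2^w}.$$

As $w\to\infty$, this tends to $\exp(-1)$ for $t=1$ and to $\exp(-2)$ for each $t<1$. The left side of (5) therefore tends to the same positive constant for every $\eta>0$.

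**Example 22.** The threshold model includes the majority gate. Under the uniform prior and for large $n$, its interactions of order at least $d$ have variance $\Theta(d^{-1/2})$ [18, Chapter 5]. The exponent $\frac14$ in (6) therefore cannot be raised above $\frac12$.

Finally, no approximation scheme can make the exponent of $n$ in Corollary 19(a) independent of the accuracy.

**Proposition 23.** *Let $m\ge5$ and $n\ge2m$, and let all $p_i=m/n$. For $\varepsilon\le10^{-7}m^{-5}$, the class of monotone tables with non-positive type II product synergies for both outcomes has $L_\varepsilon\ge\frac18\binom nm$.*

**Proof.** See Appendix A. $\square$

Table 1 collects the results.

**Table 1.** What a qualitative specification leaves undetermined

| Specification | Worst-case size |
|---|---|
| Influences and type I explaining away | $2^{\Omega(\sqrt n)}$ bits at a fixed accuracy |
| Influences and additive synergies, fixed height $K\ge2$ | $\Theta(n^{\lfloor K^2/4\rfloor})$ distinct entries |
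| Type II explaining away on both outcomes, independent causes | $n^{c(\varepsilon)}$ bits, with $\Omega(\varepsilon^{-1/5})\le c(\varepsilon)\le O(\varepsilon^{-4})$ |

## 5. Discussion

The analysis in [12,17] leads from a model with few parameters to its qualitative signs. We have shown that signs can also lead back to few parameters. For independent causes, explaining away on both outcomes is enough to make a table robust to missing evidence and, at any fixed accuracy, polynomial in size and learnable. The noisy AND and the noisy OR appear in the proof as the two extreme ways in which such a table can respond to an observation.

The results also indicate which question to put to an expert. Explaining away with all other causes known holds for every monotone Boolean function, and leaves exponential freedom. The same judgment with other causes unknown reduces this freedom to a polynomial. It does not reduce it to the $O(n)$ numerical parameters of a noisy OR, as Proposition 23 shows. The exponents obtained here are large, so the bounds establish tractability in principle and are not practical sample sizes.

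Three questions remain open.

1. The best exponent in Theorem 18 lies between $\frac14$ and $\frac12$.
2. Example 21 rules out a bounded degree for tables that explain away on one outcome only. It does not rule out some other short description.
3. We have not removed the height bound from Theorem 15. We do not know whether all monotone tables with unambiguous additive synergies of mixed signs have polynomial description length under independent causes.

## Appendix A

**Proof of Proposition 16.** Let $k=\lfloor K/2\rfloor$ and $l=\lceil K/2\rceil$. Split the causes into $k$ equal blocks. The *score* $z_b$ of block $b$ is $l+1$ minus the number of its absent causes. Let $c$ be the number of blocks of score $1$, and define

$$g=\begin{cases}1-2^{-c}&\text{if }\max_bz_b\le1,\\ 3^{\max_bz_b}&\text{otherwise.}\end{cases}$$

This function is monotone and has $K+1$ values. Call a configuration *special* if all its scores are $1$. There are $\binom{n/k}{l}^k=\Omega(n^{kl})$ special configurations, and $kl=\lfloor K^2/4\rfloor$.

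*Pairs within a block.* Fix the other scores and vary $z_b$. If the largest other score is $M\ge2$, then $g=3^{\max(z_b,M)}$, which is convex in $z_b$. Otherwise the increments of $g$ are zero up to $z_b=0$. The next increment lies in $(0,\frac12]$, the next in $(8,9)$, and the later ones are $18,54,\ldots$. So these synergies are non-negative. Any of them that involves a special configuration is a second difference centered at $0$, $1$ or $2$, and is strictly positive.

*Pairs in different blocks $b$ and $b'$.* Consider the increment of $g$ when $z_b$ rises by one.

- For $z_b<0$, it is zero.
- For $z_b=0$, it is $2^{-c-1}$ if all scores are at most $1$, and zero otherwise.
- For $z_b\ge1$, it is $\max(0,3^{z_b+1}-g)$.

In each case the increment is non-increasing in $z_{b'}$, so these synergies are non-positive. A synergy involving a special configuration starts from $z_b,z_{b'}\in\{0,1\}$, with all other scores equal to $1$. In each of these four cases the increment strictly decreases.

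Every influence involving a special configuration is also strict. The special values can therefore be perturbed independently by small amounts without changing any sign. A chain contains at most one special configuration, so the height remains at most $K$. Division by $3^{l+1}$ gives a table. $\square$

**Proof of Proposition 23.** Put $k=m^2$, $M=k+2m$ and $\theta=1/(4k)$. Let

$$\gamma_s=\frac{k!}{(k-s)!\,M^s}\quad(0\le s\le k),\qquad\gamma_s=0\quad(s>k).$$

For any function $g$ from configurations to $[-1,1]$, define

$$G(x)=\tfrac12\gamma_{|x|}\bigl(1+\theta g(x)\bigr),\qquad F=1-G.$$

We first show that each such table $F$ belongs to the class.

*The effect is present.* Let $s=|x|$. If $s>k$, then $G$ vanishes at and above $x$, so assume $s\le k$. With $r=(k-s)/M$ we have $\gamma_{s+1}=r\gamma_s$ and $\gamma_{s+2}=r(r-1/M)\gamma_s$.

Since $1-r\ge2/(m+2)\ge2\theta$, we have $r(1+\theta)\le1-\theta$. Hence $G$ is non-increasing. Its second difference at $x$ is at least

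$$\tfrac12\gamma_s\Bigl((1-r)^2-\frac rM-4\theta\Bigr)\ge\tfrac12\gamma_s\Bigl(\frac4{(m+2)^2}-\frac2{m^2}\Bigr)\ge0,$$

where the last step uses $m\ge5$. Thus $F_i\ge0$ and $F_{ij}\le0$ on $[0,1]^n$. Lemma 6 gives $\delta^e_{ij}\le0$.

*The effect is absent.* Fix $u$, and let $N$ count the present causes other than $C_i$ and $C_j$. Its probability generating polynomial $Q(z)$ has only real roots. Put $a_r=\mathbb E\,\gamma_{N+r}$, and let $c_s$ be the coefficient of $z^s$ in $Q(z)\exp(Mz)$. Then $a_r=k!\,M^{-k}c_{k-r}$.

By Newton's inequalities, the coefficients of a real-rooted polynomial with non-negative coefficients satisfy $s\,c_s^2\ge(s+1)c_{s-1}c_{s+1}$. Apply this with $s=k-1$ to $Q(z)(1+Mz/h)^h$, and let $h\to\infty$. We obtain $a_0a_2\le(1-4\theta)a_1^2$. Since $(1+\theta)^2(1-4\theta)\le(1-\theta)^2$,

$$4\delta^{\bar e}_{ij}\le(1+\theta)^2a_0a_2-(1-\theta)^2a_1^2\le0.$$

*Counting.* Let $g$ be $\pm1$ on the sets of size $m$, and zero elsewhere. The number of present causes has mode $m$, and by Markov's inequality it is below $2m$ with probability at least $\frac12$. So it equals $m$ with probability at least $1/(4m)$. Moreover,

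$$\gamma_m\ge\Bigl(\frac{m-1}{m+2}\Bigr)^m\ge\exp(-4).$$

If two choices of $g$ differ on at least a quarter of the sets of size $m$, their tables have squared distance at least

$$\frac{\theta^2\gamma_m^2}{16m}\ge\frac{\exp(-8)}{256\,m^5}>4\varepsilon.$$

No function approximates both of them. By Hoeffding's inequality, one function therefore covers at most a fraction $\exp\bigl(-\frac18\binom nm\bigr)$ of the choices of $g$. $\square$
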